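# How Well Can a Finite Automaton Learn Priorities in a Two Class M/M/1 Queue?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stable, nonpreemptive, non-idling queue with two classes of jobs is scheduled by a time-invariant automaton with $m$ states. The arrival and service rates are unknown. They lie in a fixed compact set on which the two service rates differ and either may be the larger. The automaton sees which queues are empty and compares service times with finitely many fixed thresholds. It is shown that the least worst-case long-run frequency of wrong priority decisions is $e^{-\Theta(m)}$.

If the automaton is also told whether zero, one or more jobs of each class arrived during each service, this frequency stays positive but has no positive lower bound computable from $m$. For deterministic automata its reciprocal is $B(\Theta(m))$, where $B$ is the busy beaver function of two-counter programs. For automata with arbitrary real transition probabilities it is a $\Theta(m^2)$-fold iterate of $B$. If only one class reports its arrivals, the frequency lies between $e^{-O(m^4\log m)}$ and $e^{-\Omega(m^2)}$.

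## 1. INTRODUCTION

A server shared by two classes of jobs minimizes the mean wait by favouring the class with the shorter mean service time. When the rates are unknown, this order has to be learned. We ask how accurately it can be learned with a given amount of memory.

Jobs of class $i=1,2$ arrive in independent Poisson streams of rate $\lambda_i>0$ and have independent exponential service times of rate $\mu_i>0$. Put $\lambda=\lambda_1+\lambda_2$. The system starts empty. The single server neither preempts nor idles while a job waits, and each class is served in order of arrival.

**(A1)** The unknown vector $\theta=(\lambda_1,\lambda_2,\mu_1,\mu_2)$ lies in a fixed compact set $\mathcal P$ on which $\lambda_1/\mu_1+\lambda_2/\mu_2<1$ and $\mu_1\ne\mu_2$. Both orders of $\mu_1,\mu_2$ occur in $\mathcal P$.

Varshavskii, Meleshina and Tsetlin [2] proposed finite automata for this problem, and their simulations indicated that performance approaches the optimum as the number of states grows. Meybodi and Lakshmivarahan [1] gave a reward-inaction algorithm driven by two tests: whether the queues are empty, and whether a service time exceeds a threshold. Their theorem says that the probability of converging to the wrong priority can be made arbitrarily small. Their algorithm stores real numbers. The empirical $c\mu$ rule, shown by Krishnasamy et al. [3] to have bounded regret in a discrete-time model, also uses unbounded memory.

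For finite memory, the basic result is that of Hellman and Cover [4]. With independent observations of bounded likelihood ratio, the best $m$-state test has error exponentially small in $m$. Exponential laws also hold for two-armed bandits [5], for deterministic tests [6], and for adversarially chosen observation laws [7]. These results do not cover a queue. The scheduler influences what it observes, and the conditional probability that a queue empties is not bounded away from zero.

In this paper we prove that, with emptiness tests and fixed thresholds, the exponential law nevertheless holds. This limits every finite-state version of the algorithm of [1] that reads service times at a fixed resolution. We then show that the law fails once arrivals are reported, because the scheduler can use the waiting jobs as working storage. When both classes report, we determine the new rate up to constant factors in the number of states.

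Counter machines were embedded in queueing systems by Gamarnik [8] and by Gamarnik and Katz [9] to show that stability is undecidable. Our system is stable under every scheduler considered, and the computation is carried by rare busy periods.

Section 2 describes the automata and states the results. Section 3 contains the proofs, and Section 4 discusses consequences and limitations.

## 2. THE LEARNING AUTOMATA AND STATEMENT OF PROBLEM

### The Automata

**(A2)** Service times are observed only through a fixed partition of $(0,\infty)$ into finitely many, and at least two, intervals of positive length. The automaton's own operations take no time.

A service is *short* if its duration lies in the first interval $(0,\tau]$, and *long* otherwise. Let $k\in\{0,1,2\}$ be the number of classes whose arrivals are reported.

An automaton $A$ has $m$ states, an initial state $s_0$, a preferred class $\sigma(s)$ in each state $s$, and transition probabilities $a(s,y,s')$. It repeats the following steps.

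**Step 1:** If both queues are nonempty, serve class $\sigma(s)$. If just one is nonempty, serve that one. If both are empty, serve the next job to arrive.

**Step 2:** When the service ends, read the input $y$. It consists of

- the class $i$ served and the interval $b$ containing the service time;
- the pair $z=(z_1,z_2)$, where $z_j=1$ if queue $j$ is nonempty and $z_j=0$ otherwise;
- for each $j\le k$, the number $\min(n_j,2)$, where $n_j$ counts the class $j$ arrivals during the service.

**Step 3:** Move to state $s'$ with probability $a(s,y,s')$.

The input alphabet $Y$ is finite and does not depend on $m$. The automaton is *deterministic* if $a$ takes only the values 0 and 1. A randomized choice of class, as in [1], is obtained by doubling the states.

A decision is *wrong* if both queues are nonempty and the slower class is served. Let $e(A,\theta)$ be the limit, as $n\to\infty$, of the expected fraction of wrong decisions among the first $n$ services. Define
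$$\varepsilon_k(m)=\inf_A\ \sup_{\theta\in\mathcal P}e(A,\theta),$$
where $A$ has at most $m$ states. Define $\varepsilon_k^{\rm det}(m)$ in the same way for deterministic automata.

An automaton *locks* on class $j$ when it enters an absorbing state that prefers $j$. If it locks with probability one, then $e(A,\theta)$ is at most the probability of locking on the slower class.

### The Busy Beaver Scale

A *program* is a finite list of instructions acting on nonnegative integer counters, which start at zero. There are three kinds of instruction.

- An *increment* adds one to a counter and goes to a specified instruction.
- A *test* branches on whether a counter is zero, and subtracts one if it is not.
- A *halt* stops the program.

Let $B(n)$ be the largest number of increments and tests executed by a halting two-counter program with at most $n$ instructions. This is the counter version of Radó's function [10]. It eventually exceeds every computable function. Fix $n_0\ge1$ such that $B(n)\ge2^n$ for all $n\ge n_0$, and put
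$$T(0)=n_0,\qquad T(j+1)=B(T(j)).$$
Non-integer arguments are rounded down.

Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal P$ and the partition. They may change from line to line. The following theorems hold under (A1) and (A2), for all sufficiently large $m$.

**Theorem 1 (no arrival reports).**
$$e^{-Cm}\le\varepsilon_0(m)\le\varepsilon_0^{\rm det}(m)\le e^{-cm}.$$

**Theorem 2 (one class reports).**
$$e^{-Cm^4\log m}\le\varepsilon_1(m)\le\varepsilon_1^{\rm det}(m)\le e^{-cm^2}.$$

**Theorem 3 (both classes report).**
$$\text{(a)}\quad \frac1{B(Cm)}\le\varepsilon_2^{\rm det}(m)\le\frac1{B(cm)},\qquad\qquad \text{(b)}\quad \frac1{T(Cm^2)}\le\varepsilon_2(m)\le\frac1{T(cm^2)}.$$

In each case the upper bound is achieved by an automaton that locks with probability one, and it bounds the probability of a wrong lock. This is the form of guarantee sought in [1]. The lower bounds hold whether or not the automaton ever locks.

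Thus no finite automaton of this kind is exactly optimal. With both arrival reports, however, no computable function of $m$ can take the place of the Hellman–Cover bound.

## 3. PROOF OF THE MAIN RESULTS

Lemmas 1–4 prepare the lower bounds, and Lemmas 5 and 6 give the constructions. We begin with some standard facts.

**Busy periods.** Attach the service times to the jobs. The number $N$ of services in a busy period is then the same for every automaton, so it is independent of the automaton's random choices. The system is a stable M/G/1 queue whose service time has an exponential moment. Hence, for each $\theta$, there is $\eta\in(0,1)$ with
$$E_\theta(1+\eta)^N<\infty. \tag{1}$$

A *run* $\omega$ from $s$ to $u$ is a record of one busy period that starts in state $s$ and ends in state $u$. For each service it lists $i,b,n_1,n_2$ and the next state. It must obey Step 1, but it may use transitions of probability zero. Its probability is $a(\omega)q_\theta(\omega)$, where $a(\omega)$ is the product of the transition probabilities used.

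Let $I_b$ be the $b$th interval. A class $i$ service contributes to $q_\theta$ the factor
$$\int_{I_b}\mu_ie^{-(\lambda+\mu_i)t}\frac{(\lambda_1t)^{n_1}(\lambda_2t)^{n_2}}{n_1!\,n_2!}\,dt\ \ge\ \frac{\kappa^{1+n_1+n_2}}{n_1!\,n_2!},$$
and the class of the first job contributes $\lambda_i/\lambda\ge\kappa$, for a constant $\kappa\in(0,1)$. Exactly $N-1$ jobs arrive during the services. Therefore
$$q_\theta(\omega)\ge\kappa^{2N}/N!,\qquad\text{and}\qquad q_\theta(\omega)\ge\kappa^{2N}\ \text{ if all } n_j\le1. \tag{2}$$
Let $P_\theta(s,u)$ be the total probability of the runs from $s$ to $u$.

**Trees.** For a finite stochastic matrix $P$, let $W_P(t)$ be the sum, over spanning trees directed towards $t$, of the product of the entries on the arcs. By the matrix-tree theorem, $W_P(t)$ is the determinant of $I-P$ with row and column $t$ deleted. If $P$ has one closed class, its stationary distribution is proportional to $W_P$. The use of this formula in finite-memory inference goes back to Leighton and Rivest [11].

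**Programs.** We use two facts from Minsky [12]. Every partial computable function is computed by a program. Also, a program with a fixed number of counters can be converted to a two-counter program by replacing each instruction with a nonempty block of bounded size.

A nonempty binary string $w$ can be loaded into a counter with $O(|w|)$ instructions. By loading $w$, computing $\varphi(w)$ and counting it down, we get
$$\varphi(w)\le B(C_\varphi|w|) \tag{3}$$
for every partial computable $\varphi$, wherever $\varphi$ is defined.

Any map $F$ of $\{1,\dots,n\}$ into itself can be evaluated by a *lookup block* of $O(n)$ instructions. A chain of tests converts the argument $i$ into a position in the program. From there the program jumps into a shared chain of increments, at distance $F(i)$ from its end.

Now fix $\theta,\theta'\in\mathcal P$, with class 1 faster under $\theta$ and class 2 faster under $\theta'$. Write $e^*(A)=\max\{e(A,\theta),e(A,\theta')\}$.

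For $0<\zeta<1$, let $A^\zeta$ behave as $A$, except that at the end of each busy period it returns to $s_0$ with probability $\zeta$. It is again an $m$-state automaton. Let $W_\theta^\zeta$ denote the tree sums of its busy-period matrix.

**Lemma 1.** If $\Gamma^{-1}W^\zeta_\theta(t)\le W^\zeta_{\theta'}(t)\le\Gamma W^\zeta_\theta(t)$ for all $t$ and $\zeta$, then $e^*(A)\ge c\Gamma^{-2}$. In particular, if $P_\theta$ and $P_{\theta'}$ agree entrywise within a factor $\Lambda\ge1$, then $e^*(A)\ge c\Lambda^{-2m}$.

*Proof.* The busy-period chain of $A^\zeta$ has one closed class, and its stationary distribution is
$$\pi_\theta^\zeta=\zeta\sum_{n\ge0}(1-\zeta)^nP_\theta^n(s_0,\cdot).$$
The tree formula gives $\pi^\zeta_{\theta'}\ge\Gamma^{-2}\pi^\zeta_\theta$. As $\zeta\to0$, $\pi_\theta^\zeta$ tends to the Cesàro limit $\pi_\theta$ of $P_\theta^n(s_0,\cdot)$. So $\pi_{\theta'}\ge\Gamma^{-2}\pi_\theta$.

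Let $\nu_\theta(s)$ be the mean number of wrong decisions in a busy period started in state $s$. The law of large numbers for the sizes of busy periods gives
$$e(A,\theta)=\sum_s\pi_\theta(s)\nu_\theta(s)\big/E_\theta N .$$

With probability at least $\kappa^4$, a busy period opens with a short class 1 service during which exactly one job of each class arrives. Both queues are then nonempty. Class $j$ is served next with a probability $\beta_j(s)$ that depends only on $A$, and $\beta_1+\beta_2=1$. Hence
$$e(A,\theta)+e(A,\theta')\ge c\sum_s\big[\pi_\theta(s)\beta_2(s)+\pi_{\theta'}(s)\beta_1(s)\big]\ge c\Gamma^{-2}.$$

For the last assertion, resetting preserves the entrywise comparison, and a tree has $m-1$ arcs. ∎

For $k=0$ an entrywise comparison would lose a factor $m$ in the exponent. We compare whole tree sums instead.

**Lemma 2.** Let $k=0$. For every $m$-state automaton and every $t$, the numbers $W_{P_\theta}(t)$ and $W_{P_{\theta'}}(t)$ agree within a factor $C^m$.

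*Proof.* We compare both with the tree sums of one finite chain $M$.

The *nodes* of $M$ are the $4m$ pairs $(s,z)$. A node is *empty* if $z=(0,0)$, and we identify the empty nodes with the states. An input $y=(i,b,z')$ is *admissible* at $(s,z)$ if Step 1 can serve class $i$ there and $z'_j\ge z_j$ for the other class $j$. For each admissible $y$ and each $s'$, draw an arc from $(s,z)$ to $(s',z')$ labelled $y$.

Every run traces a walk from an empty node to an empty node, with none in between. Conversely, every such walk is traced by the run in which each service has $z'_i$ arrivals of class $i$ and $z'_j-z_j$ arrivals of class $j$. Call the input *quiet* if both numbers are zero. Every node has a quiet input, and at a nonempty node such an input lowers $z_1+z_2$.

At each node, $M$ gives probability $\kappa_1=\min\{\kappa^4,1/(2|Y|)\}$ to each admissible input that is not quiet. It divides the remaining probability, at least $1/2$, equally among the quiet inputs. It then draws $s'$ from $a(s,y,\cdot)$. Every admissible input has probability at least $\kappa_1$.

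It suffices to prove the following for $\theta$, since the same argument applies to $\theta'$:
$$C^{-m}W_M(t)\le W_{P_\theta}(t)\le C^mW_M(t). \tag{4}$$

*The left inequality.* Let $K$ be the chain $M$ watched on the empty nodes. Consider a walk of $N$ steps between consecutive visits to empty nodes. Its associated run has $N-1$ arrivals during services, at most two in each. So the input probabilities of $M$ along the walk have product at most $\kappa^{2(N-1)}$. By (2), $K\le\kappa^{-2}P_\theta$ entrywise.

Let $M'$ be the restriction of $M$ to the nonempty nodes. Taking a Schur complement gives
$$W_M(t)=\det(I-M')\,W_K(t).$$
By the matrix-tree theorem, $\det(I-M')$ is the probability that arcs drawn independently at the nonempty nodes form no cycle. It is therefore at most 1, and $W_M(t)\le\kappa^{-2m}W_{P_\theta}(t)$.

*The right inequality.* Start an independent busy period from each state $s\ne t$. Then $W_{P_\theta}(t)$ is the probability that the pairs (starting state, final state) form a tree directed towards $t$.

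On this event, every visited node leads to $t$ along arcs that were used. The used arcs therefore contain a *partial tree*, meaning a tree directed towards $t$ whose node set includes all the empty nodes.

Fix a partial tree $F$ with $l\le4m$ arcs, and let $a(F)$ be the product of the automaton's probabilities on these arcs. As in Wilson's stack construction [13], draw in advance an independent next state for each node, visit number and input. Count visits through the busy periods in a fixed order, and let $N'$ be the total number of services.

If all arcs of $F$ are used, they are used at visit numbers whose sum is at most $N'$. There are $\binom{N'}l$ such choices of visit numbers. For each choice, the draws agree with $F$ with probability $a(F)$. Since $N'$ is independent of the draws, (1) gives
$$\Pr(\text{all arcs of }F\text{ are used})\le a(F)\,E\binom{N'}l\le a(F)\,\eta^{-l}E(1+\eta)^{N'}\le C^ma(F).$$
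Also $a(F)\le\kappa_1^{-4m}M(F)$, where $M(F)$ is the weight of $F$ in $M$.

Choosing any arc with a quiet input at each node outside $F$ completes $F$ to a spanning tree, because these arcs lower $z_1+z_2$. The completions have total weight at least $2^{-4m}M(F)$. A spanning tree contains at most $2^{4m}$ partial trees, since each is determined by its node set. Thus $\sum_FM(F)\le2^{8m}W_M(t)$, and (4) follows. ∎

When arrivals are reported, the order of events carries more information and long runs cannot always be shortened so far. Put $d=|Y|m^2$. Let $v(\omega)\in\mathbb N^d$ count the uses of each triple $(s,y,s')$ in the run $\omega$. Then $a(\omega)=a^{v(\omega)}$, and the coordinate sum $|v(\omega)|$ is the number of services.

Let $V(s,u)$ be the set of these vectors over all runs from $s$ to $u$, ordered coordinatewise. It depends on $\sigma$ but not on $a$.

**Lemma 3.** Suppose $L\ge d$ and every minimal element $v$ of every $V(s,u)$ has $|v|\le L$. Then $e^*(A)\ge L^{-CmL}$.

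*Proof.* Generate the $n$th transition from an independent uniform variable $U_n$. A given triple can then be used at service $n$ only if $U_n$ lies in a fixed interval, whose length is that triple's probability.

Let $v$ be minimal in $V(s,u)$. If $v(\omega)\ge v$, the triples counted by $v$ can be assigned to distinct services at which they are used. There are at most $N^L$ candidate assignments, and $N$ is independent of the $U_n$. By (1),
$$\Pr\nolimits_\theta\{v(\omega)\ge v\}\le a^vE_\theta N^L\le a^v(CL)^L.$$
On the other hand, (2) gives $P_{\theta'}(s,u)\ge a^v\kappa^{2L}/L!$.

Every element of $V(s,u)$ dominates a minimal one, and there are at most $(L+1)^d$ minimal ones. Summing over them gives $P_\theta(s,u)\le L^{CL}P_{\theta'}(s,u)$. Exchange $\theta$ and $\theta'$ and apply Lemma 1. ∎

Part (a) of the next lemma is the usual hill-cutting argument for one counter; see [14]. Part (b) is an induction on coordinates in the manner of Valk and Jantzen [15].

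**Lemma 4.** For large $m$, every minimal $v\in V(s,u)$ satisfies

(a) $|v|\le Cm^3$ if $k=1$;

(b) $|v|\le T(m+d+1)$ if $k=2$.

*Proof.* (a) Take a run with vector $v$. Rearrange its class 2 arrivals as in Lemma 2, so that queue 2 holds exactly $z_2$ jobs at each completion. No input changes. Let $x$ be the length of queue 1.

Split each service into moves. The first move selects a triple $(s,y,s')$ and removes the job to be served. There is then one move for each class 1 arrival. The last move checks that these arrivals, and the emptiness of queue 1, agree with $y$.

Between services, call $(s,z)$ the *control*. Within a service, the control consists of $s'$, $y$ and the number of class 1 arrivals so far, capped at 2. There are $H=O(m)$ controls. A move changes $x$ by at most one, and the permitted moves depend only on the control and on whether $x=0$.

Suppose $x=H^2+1$ at some moment. For each level $1,\dots,H^2+1$, mark its last visit up to that moment and its first visit from that moment on. Two levels have the same pair of marked controls. Delete the ascent and the descent between their marks. The part in the middle shifts down but stays positive, so the result is again a run from $s$ to $u$.

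We may likewise delete the part between two interior moments with the same control and the same $x$. Neither deletion increases any coordinate of the vector. When no deletion is possible, $O(H^3)$ moves remain. By minimality, the vector is still $v$.

(b) Put $b_j=T(m+j)$, so that $b_j\ge2^m$. Define $\varphi$ as follows. Its argument consists of $m,\sigma,s,u$, a set $J$ of coordinates, and prescribed values on $J$. Its value is the least $|v'|$ among the $v'\in V(s,u)$ with those values. There are finitely many runs of each length and they can be listed, so $\varphi$ is partial computable.

Suppose we have a set $J$ of $j$ coordinates on which $v$ is at most $b_j$. Initially $j=0$ and $J$ is empty. Prescribe the values of $v$ on $J$. Then $\varphi$ is defined, and its argument has $O(m^2\log b_j)$ bits. For large $m$ this is at most $b_j/C_\varphi$, uniformly in $j$.

By (3), some $v'\in V(s,u)$ agrees with $v$ on $J$ and has $|v'|\le B(b_j)=b_{j+1}$. If $v'\le v$, then $v'=v$ and we are done. Otherwise $v$ is smaller than $v'$ in some coordinate outside $J$, and we add that coordinate to $J$. This can happen at most $d$ times. ∎

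We turn to the constructions. An *extended program* may contain two further kinds of instruction.

- A *random jump* goes to each instruction with a prescribed probability, and aborts with the remaining probability.
- A *probe* leaves the counters unchanged and goes to a specified instruction.

For a halting computation $\gamma$, let $p(\gamma)$ be the product of its jump probabilities, and let $\ell(\gamma)$ be its number of probes. The automaton below lets two rare events race against each other, a device used by Hellman and Cover [4] and by Freivalds [16].

**Lemma 5.** Let $k\in\{1,2\}$. Let $\Pi$ be an extended program with $k$ counters and $n$ instructions that halts with positive probability. There is an automaton with $k$ reporting classes and $O(n)$ states that locks with probability one. It is deterministic if $\Pi$ has no random jumps. It locks on the slower class with probability at most $S_{\rm slow}/S_{\rm fast}$, where
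$$S_j=\sum_{\gamma\text{ halting}}p(\gamma)\,w_\theta(\gamma)\,\psi_j^{\ell(\gamma)}. \tag{5}$$
Here $w_\theta(\gamma)$ and $\psi_j$ lie in $(0,1]$, are continuous in $\theta\in\mathcal P$, and do not depend on the jump probabilities. Moreover $\psi_{\rm fast}/\psi_{\rm slow}\ge R$ on $\mathcal P$, for a constant $R>1$.

*Proof.* Successive busy periods are *trials* for classes $1,2,1,2,\dots$. A trial simulates $\Pi$ as long as the inputs meet the requirements below. If a requirement fails or $\Pi$ aborts, the automaton serves in any fixed order until the system is empty. If $\Pi$ halts in a trial for class $j$, the automaton locks on $j$.

*The case $k=2$.* Between instructions, queue $i$ holds $x_i+1$ jobs, where $x_i$ is the value of counter $i$. The opening service must have $(n_1,n_2)=(1,1)$. The instructions are carried out as follows, each required pair being a value of $(n_1,n_2)$.

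- To increment $x_i$, serve the other class and require $(1,1)$.
- To test $x_i$, serve class $i$ and require $(0,0)$. If queue $i$ is still nonempty, take the nonzero branch. Otherwise restore that queue by an increment and take the zero branch.
- For a random jump, serve class 1, require $(1,0)$, and then jump.
- For a probe, serve class 1 requiring $(1,0)$, and then class 2 requiring $(0,1)$.

*The case $k=1$.* Between instructions, queue 1 holds $x_1+1$ jobs and queue 2 is empty. The opening service must have $n_1=1$ and leave queue 2 empty.

Each instruction takes two services. The first is of class 1, must have $n_1=\alpha$, and must leave queue 2 nonempty. The second is of class 2, must have $n_1=\beta$, and must leave queue 2 empty. These conditions force $n_2=1$ in the first service and $n_2=0$ in the second.

- An increment uses $\alpha=\beta=1$.
- A jump or a probe uses $\alpha=0$ and $\beta=1$.
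- A test uses $\alpha=0$. If queue 1 is then nonempty, it uses $\beta=0$ and takes the nonzero branch. Otherwise it uses $\beta=1$ and takes the zero branch.

In both cases, a probe in a trial for class $j$ also requires its class $j$ service to be short and its other service to be long. No other service has a timing requirement. A probe is therefore passed with probability
$$\psi_j=\lambda_1\lambda_2\mu_1\mu_2\int_0^\tau te^{-(\lambda+\mu_j)t}dt\int_\tau^\infty te^{-(\lambda+\mu_{3-j})t}dt.$$
Thus $\psi_1/\psi_2=f(\mu_1)/f(\mu_2)$, where
$$f(\mu)=\int_0^\tau te^{-(\lambda+\mu)(t-\tau)}dt\Big/\int_\tau^\infty te^{-(\lambda+\mu)(t-\tau)}dt.$$
The numerator of $f$ strictly increases with $\mu$, and the denominator decreases. Compactness of $\mathcal P$ gives $R>1$.

The remaining requirements along $\gamma$ are the same in both kinds of trial. Let $w_\theta(\gamma)$ be the product of their probabilities. A trial for class $j$ then succeeds with probability $S_j>0$. Trials are independent, so the automaton locks with probability one. The probability of a wrong lock is at most
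$$\frac{S_{\rm slow}}{1-(1-S_1)(1-S_2)}\le\frac{S_{\rm slow}}{S_{\rm fast}}.\qquad∎$$

A program cannot compute $B$. It can, however, guess a time bound and pay a small probability for each program that is still running at that time. Conditional on success, the guess is then almost certainly large enough. The next lemma repeats this $r^2$ times with $O(r)$ instructions. It rests on the classical observation that $B(n)$ is determined by the number of halting programs of size at most $n$.

**Lemma 6.** Let $k=2$. For every $r\ge1$ there is an automaton with $O(r)$ states that locks with probability one, and that locks on the slower class with probability at most $2R^{-T(r^2)}$ for all $\theta\in\mathcal P$.

*Proof.* Put $D=r^2$. We first build $D$ coins with prescribed success probabilities $\delta_1,\dots,\delta_D\le1/r$.

Index the coins by pairs $(i,i')\in\{1,\dots,r\}^2$. Take a lookup block, and make its jump random: on argument $i$ it outputs $i''$ with probability $\delta_{(i,i'')}$, and it aborts with the remaining probability. To toss coin $(i,i')$, call the block on $i$ and abort unless the output is $i'$. All the coins together take $O(r)$ instructions.

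The program sets $n=n_0$ and performs the following for $j=1,\dots,D$.

1. Choose an integer $X\ge0$ with probability $2^{-X-1}$, using fair jumps.
2. Simulate every ordinary two-counter program with at most $n$ instructions for $X$ steps. Let $h_j$ be the number that have not halted. Let $n'$ be the longest running time among the others, or 0 if there are none.
3. Toss coin $j$ a total of $h_j$ times, aborting at any failure.
4. Replace $n$ by $n'$.

Finally the program makes $n$ probes and halts.

Apart from the coins and the loading of $r$, this is a fixed program with a fixed number of counters. Its two-counter version therefore has $O(r)$ instructions. Apply Lemma 5 to that version.

Let $h_j^*$ be the number of nonhalting programs with at most $T(j-1)$ instructions. Call stage $j$ *exact* if $h_j=h_j^*$. If stage $j$ starts with $n=T(j-1)$, then $h_j\ge h_j^*$, and equality implies $n'=T(j)$. By induction we obtain two facts.

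- A halting computation whose stages are all exact makes $T(D)$ probes.
- In any other halting computation, the first inexact stage $j$ has $h_j\ge h_j^*+1$.

For $0<\delta\le1/r$, define, for $j=D,D-1,\dots,1$,
$$\delta_j=\delta\prod_{i>j}\delta_i^{h_i^*},\qquad\text{and put}\qquad \Delta=\prod_{i=1}^D\delta_i^{h_i^*}.$$
The halting computations whose first inexact stage is $j$ have total probability at most
$$\delta_j\prod_{i\le j}\delta_i^{h_i^*}=\delta\Delta.$$
Splitting (5) into exact and inexact computations gives
$$S_{\rm slow}\le R^{-T(D)}S_{\rm fast}+D\delta\Delta.$$

Now consider the single halting computation that chooses $X=T(j)$ in every stage $j$. All its stages are exact. It contributes at least $w_0\Delta$ to $S_{\rm fast}$, where $w_0>0$ depends on $r$ but not on $\delta$, and by compactness not on $\theta$. Hence
$$S_{\rm slow}/S_{\rm fast}\le R^{-T(D)}+D\delta/w_0.$$
Take $\delta$ small enough. ∎

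**Proof of Theorem 1.** Apply Lemma 2 to each $A^\zeta$, and then apply Lemma 1. This gives the lower bound.

For the upper bound, use an up-down counter on $\{-r,\dots,r\}$ that starts at 0. In each round, observe the next class 1 service and then the next class 2 service. Move up on (short, long), move down on (long, short), and otherwise stay. Lock on class 1 at $r$ and on class 2 at $-r$. This takes $O(r)$ states.

The odds of an upward move against a downward move are $(e^{\mu_1\tau}-1)/(e^{\mu_2\tau}-1)$, which is bounded away from 1 on $\mathcal P$. By the gambler's ruin formula, a wrong lock has probability at most $e^{-cr}$. ∎

**Proof of Theorem 2.** Lemmas 3 and 4(a), with $L=Cm^3$, give the lower bound.

For the upper bound, take the one-counter program that makes $r$ increments and then makes $r$ probes for each unit it counts down (compare [14, Example 2.4]). It has $O(r)$ instructions and makes $r^2$ probes. By Lemma 5, a wrong lock has probability at most $R^{-r^2}$. ∎

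**Proof of Theorem 3.** (a) Take a program that attains $B(n)$, and insert a probe before each increment and test. Lemma 5 gives a deterministic automaton with $O(n)$ states whose probability of a wrong lock is at most $R^{-B(n)}$. For large $n$ this is at most $1/B(n)$.

Conversely, let $A$ be deterministic. For each pair $(s,u)$ joined by a run with $a(\omega)=1$, take the least length of such a run. Let $L$ be the largest of these lengths. By (2), each entry of the busy-period matrix either vanishes for all parameters or always lies in $[\kappa^{2L}/L!,\,1]$. Lemma 1 gives
$$1/e^*(A)\le(CL)^{CmL}, \tag{6}$$
where $C$ can be taken to be an integer.

Consider the following program. It tabulates $A$ by means of a lookup block and loads a pair $(s,u)$ attaining $L$. It finds $L$ by listing runs in order of length. It then computes the right side of (6) and counts it down.

This program halts, has $O(m)$ instructions, and uses a fixed number of counters. So the right side of (6) is at most $B(C'm)$ for a constant $C'$.

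(b) Lemma 6, with $r$ proportional to $m$, gives the upper bound.

For the lower bound, put $L=T(m+d+1)$, which exceeds both $m$ and $d$. Since $B$ eventually exceeds every computable function, Lemmas 3 and 4(b) give, for large $m$,
$$1/e^*(A)\le L^{CL^2}\le B(L)=T(m+d+2).$$
As $d=|Y|m^2$, the theorem follows. ∎

## 4. DISCUSSION

1. The theorems also hold when $e(A,\theta)$ is replaced by the excess of the mean wait over that of the correct priority rule. Suppose $\mu_1>\mu_2$, and put $\rho_i=\lambda_i/\mu_i$. Let $Q_i$ be the long-run mean number of waiting class $i$ jobs. Let $Z_i$ be the mean number of class 1 jobs left waiting when a class $i$ service starts.

   Integrating over services gives $Q_1=\sum_i\lambda_i(Z_i/\mu_i+\lambda_1/\mu_i^2)$. Level crossing, and the fact that Poisson arrivals see time averages, give $Z_1=Q_1$. Work conservation fixes $Q_1/\mu_1+Q_2/\mu_2$, and the correct rule has $Z_2=0$. By Little's law, the excess wait is
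   $$\frac{(1-\mu_2/\mu_1)\,\rho_2}{\lambda(1-\rho_1)}\,Z_2.$$
   Since $Z_2\ge e(A,\theta)$, the lower bounds carry over. For an automaton that locks, the excess wait is at most a constant times the probability of a wrong lock, so the upper bounds carry over too.

2. Some restriction like (A2) is necessary. A four-state automaton can watch the first job of each busy period until one is long, and then lock on the other class. Its error tends to zero as $\tau\to\infty$. This is the effect of unbounded likelihood ratios noted in [4]. Accordingly, our lower bounds do not apply to the algorithm of [1] with exact real arithmetic and exact service times.

3. No algorithm decides, given integers $m$ and $j$, whether $\varepsilon_2(m)\ge1/j$. Otherwise the least such $j$ would be a computable function of $m$, contrary to Theorem 3. The same holds for $\varepsilon_2^{\rm det}$.

4. Theorem 3 describes a limit on what can be proved from the number of states, and its automata are not practical schedulers. The deterministic one locks after at most $C^{B(n)}$ busy periods on average. This is polynomial in the reciprocal of its error bound $R^{-B(n)}$, but enormous. The automata of Lemma 6 use extremely small transition probabilities, whose storage is not charged, following the convention of [4]. Part (a) does not rely on that convention.

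5. Theorems 1 and 3 are sharp up to constant factors in the number of states. Theorem 2 is not. It shows that one reporting class already breaks the exponential law, and that both are needed for a noncomputable rate. We have not determined the exact order of $\log(1/\varepsilon_1(m))$.

## REFERENCES

[1] M. R. Meybodi and S. Lakshmivarahan. "A Learning Approach to Priority Assignment in a Two Class M/M/1 Queueing System with Unknown Parameters." 1983. Also a School of EECS Technical Report, University of Oklahoma.

[2] V. I. Varshavskii, M. V. Meleshina and M. L. Tsetlin. "Priority Organization in Queueing Systems Using a Model of Collective Behavior." Problems of Information Transmission 4, 1968.

[3] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai. "On Learning the cμ Rule in Single and Parallel Server Networks." arXiv:1802.06723.

[4] M. E. Hellman and T. M. Cover. "Learning with Finite Memory." Annals of Mathematical Statistics 41, 1970.

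[5] T. M. Cover and M. E. Hellman. "The Two-Armed-Bandit Problem with Time-Invariant Finite Memory." IEEE Transactions on Information Theory 16, 1970.

[6] T. Berg, O. Ordentlich and O. Shayevitz. "Binary Hypothesis Testing with Deterministic Finite-Memory Decision Rules." arXiv:2005.07445.

[7] M. A. Managoli and V. M. Prabhakaran. "Memory Constrained Adversarial Hypothesis Testing." arXiv:2605.12063.

[8] D. Gamarnik. "On Deciding Stability of Constrained Homogeneous Random Walks and Queueing Systems." Mathematics of Operations Research 27, 2002.

[9] D. Gamarnik and D. Katz. "On Deciding Stability of Multiclass Queueing Networks under Buffer Priority Scheduling Policies." Annals of Applied Probability 19, 2009.

[10] T. Radó. "On Non-Computable Functions." Bell System Technical Journal 41, 1962.

[11] F. T. Leighton and R. L. Rivest. "Estimating a Probability Using Finite Memory." IEEE Transactions on Information Theory 32, 1986.

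[12] M. L. Minsky. Computation: Finite and Infinite Machines. Prentice-Hall, 1967.

[13] D. B. Wilson. "Generating Random Spanning Trees More Quickly than the Cover Time." Proceedings of STOC, 1996.

[14] D. Chistikov, W. Czerwiński, P. Hofman, M. Pilipczuk and M. Wehar. "Shortest Paths in One-Counter Systems." arXiv:1510.05460.

[15] R. Valk and M. Jantzen. "The Residue of Vector Sets with Applications to Decidability Problems in Petri Nets." Acta Informatica 21, 1985.

[16] R. Freivalds. "Probabilistic Two-Way Machines." Proceedings of MFCS, 1981.
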